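\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\numberwithin{equation}{section}
\numberwithin{table}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lm}{Lemma}[section]
\newtheorem{co}{Corollary}[section]
\newtheorem{rem}{Remark}[section]
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\hA}{\widehat{A}}
\newcommand{\dd}{\,\mathrm{d}}

\title{Finite-sample tails of the classical goodness-of-fit statistics\\
and of their integrated generalizations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Anderson-Darling, Cram\'er-von Mises and Watson statistics have
explicit limit laws, and so do the generalizations that Hwang and Kuriki
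built from $m$-fold integrated empirical measures. We study how far these
laws can be trusted, simultaneously for all sample sizes $N$ and all
thresholds $x$. For the Cram\'er-von Mises and Watson statistics of every
order $m$, the limiting moment generating function bounds the exact one
for every $N$, and the exact $p$-value is at most an absolute constant
times the asymptotic one. The Anderson-Darling statistic $A_N$ is exactly
a log-likelihood ratio. From this we derive the inequality
$\PP(A_N\ge x)\le 2e^{-x}$, whose exponent is optimal for each $N$, a
two-sample counterpart, and an elementary tail formula whose relative
error tends to zero as $x\to\infty$, uniformly in $N\ge1$. Asymptotic
Anderson-Darling $p$-values have vanishing relative error precisely when
$x=o(N)$. For the generalized Anderson-Darling statistics of even order
they can be too small by a factor exponential in $N$.
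\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{Scope and summary}

The main use of an explicit limit law is to compute the $p$-value of a
finite sample. Weak convergence justifies this at a fixed threshold and for
large samples. It says nothing about the relative error of a small
$p$-value, and it gives no guarantee at a given sample size. This paper
provides such guarantees for the standard quadratic goodness-of-fit
statistics.

\paragraph{Three classes of statistics.}
Let $X_1,\dots,X_N$ be independent and, under the null hypothesis, uniform
on $[0,1]$, with empirical distribution function $F_N$. By integrating
the empirical measure $m$ times, \citet{HK} obtained three classes of
statistics. We need only their expansions into components, which may be
taken as definitions:
\begin{align*}
A_N^{[m]}&=\frac1N\sum_{k\ge m}\frac{(k-m)!}{(k+m)!}
   \Bigl(\sum_{j}P_k(X_j)\Bigr)^2,\\
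U_N^{[m]}&=\frac2N\sum_{k\ge1}\frac1{(2\pi k)^{2m}}
   \Bigl|\sum_{j}e^{2\pi ikX_j}\Bigr|^2,\qquad
\omega_N^{[m]}=\frac2N\sum_{k\ge1}\frac1{(\pi k)^{2m}}
   \Bigl(\sum_{j}\cos\pi kX_j\Bigr)^2 .
\end{align*}
Here $P_k$ are the orthonormal Legendre polynomials on $[0,1]$. The case
$m=1$ gives the statistic of \citet{AD},
\[
A_N=N\int_0^1\frac{(F_N(x)-x)^2}{x(1-x)}\dd x,
\]
Watson's statistic $U_N$, and the Cram\'er-von Mises statistic $\omega_N$.
We drop the subscript $N$ to denote limits in distribution. Hwang and
Kuriki expressed the moment generating functions (MGFs) of all these
limits as finite products, so that their tails can be evaluated
accurately. Our question is how those tails compare with the exact ones.

\paragraph{Contributions of this paper.}
Throughout, $K$ denotes an absolute constant that may change from line to
line, and the constants implied by $O$ and $\asymp$ are absolute.

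For the Watson and Cram\'er-von Mises classes, the limit law controls
every sample size. For all $m,N\ge1$ and $s,x\ge0$,
\begin{equation}\label{intro-cvm}
\EE\,e^{s\omega_N^{[m]}}\le\EE\,e^{s\omega^{[m]}},\qquad
\PP\bigl(\omega_N^{[m]}\ge x\bigr)\le K\,\PP\bigl(\omega^{[m]}\ge x\bigr),
\end{equation}
and the same holds for $U_N^{[m]}$ (Sections~\ref{sec:w} and
\ref{sec:cvm}). The closed-form MGFs of these two classes thus become sharp
non-asymptotic bounds. For example,
\[
\sup_{N\ge1}\EE\,e^{s\omega_N}=\sqrt{\frac{\sqrt{2s}}{\sin\sqrt{2s}}}
\qquad(0\le s<\pi^2/2).
\]

For the Anderson-Darling statistic we prove (Theorem~\ref{thm:dkw})
\begin{equation}\label{intro-dkw}
\PP(A_N\ge x)\le2e^{-x}\qquad(N\ge1,\ x\ge0).
\end{equation}
The two-sample statistic satisfies the same inequality with $28$ in place
of $2$ (Theorem~\ref{thm:two}). We also determine the tail itself
(Theorem~\ref{thm:tail}). As $x\to\infty$, uniformly in $N\ge1$,
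\begin{equation}\label{intro-tail}
\PP(A_N\ge x)\sim\frac{2N^Ne^{-N}}{N!}\cdot
\frac{\cosh\theta-1}{\sinh\theta-\theta}\;e^{-x},
\qquad\text{where }\ \theta\coth\frac\theta2=2+\frac xN,\quad\theta>0 .
\end{equation}
One consequence is that, for every sample, the Anderson-Darling $p$-value
is at most $K$ times that of the parametric likelihood ratio test for a
logistic shift. Table~\ref{tab} compares the three classes.

\begin{table}[h]
\centering
\caption{\emph{Ratio of the exact to the limiting tail probability at $x$.}}
\label{tab}
\medskip
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{lll}
Statistic & Ratio & Range\\ \hline
$U_N^{[m]}$ and $\omega_N^{[m]}$, all $m$ & $\le K$ & all $N$ and $x$\\
$A_N$ & $\asymp\sqrt{1+x/N}$ & all $N$ and $x$\\
$A_N^{[m]}$, $m$ even & exponentially large in $N$ & $x=aN$, $a>0$ small
\end{tabular}
\end{table}

Some questions remain open. The best constant in \eqref{intro-dkw} lies
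between $4/e$ and $2$, and we do not determine it. We do not evaluate $K$
in \eqref{intro-cvm}. Nor do we treat $A_N^{[m]}$ for odd $m\ge3$, or the
truncated statistics of \citet{HK}.

\paragraph{Solvable particle systems.}
Tilting the null law by the exponential of a quadratic statistic produces
a system of mutually attracting particles. To reach the correct exponent
in a tail bound, one must control this system up to its critical
temperature. For $A_N$ the critical system is translation invariant in
logistic coordinates and has independent exponential gaps. The other two
classes are compared, through a correlation inequality, with logarithmic
gases whose partition functions are the Dyson and Selberg integrals.

The search for an invariance was prompted by the numbers
$k(k+1)\cdots(k+2m-1)$ in the limit law of $A_N^{[m]}$. They are the
eigenvalues of the conformally covariant operator of order $2m$ on the
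sphere $S^{2m}$ \citep{Beckner}. For $m=1$, logistic shifts correspond to
the conformal dilations of $S^2$ that fix the poles.

\paragraph{Organization of the paper.}
Section~\ref{subsec:lit} reviews earlier work. Section~\ref{sec:ad} treats
the Anderson-Darling statistics, Section~\ref{sec:w} the Watson statistics,
and Section~\ref{sec:cvm} the Cram\'er-von Mises statistics. One elementary
computation is deferred to the Appendix.

\subsection{A brief review of related literature}\label{subsec:lit}

\paragraph{Accuracy of the limit laws.}
The absolute error of the limit approximation to a degenerate quadratic
statistic is typically $O(1/N)$ \citep{BG}, so such results concern
$p$-values larger than $1/N$. The exact Cram\'er-von Mises law is studied
by \citet{CF}. For $A_N$, the rapid convergence observed by \citet{Lewis}
and the corrections of \citet{MM} rest on simulation. The tails of the
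limit laws follow from \citet{Zolotarev}.

\paragraph{Large deviations.}
Logarithmic asymptotics as $N\to\infty$ are developed by \citet{GS},
\citet{IL} and \citet{Nikitin}; the last includes the local Bahadur
optimality of $A_N$ for logistic shifts. The logarithmic rate implied by
\eqref{intro-tail} corresponds to the rotationally symmetric case of the
logarithmic Hardy-Littlewood-Sobolev inequality of \citet{CL} and
\citet{Beckner}. We claim no novelty for that rate. Our results concern
fixed sample sizes and the probabilities themselves.

\paragraph{Inequalities for all sample sizes.}
The model is the inequality of \citet{DKW} for the Kolmogorov-Smirnov
statistic, with the constant of \citet{Massart}; see \citet{WD} for two
samples. It gives $\PP(\omega_N\ge x)\le2e^{-2x}$, whereas the right
exponent is $\pi^2/2$, and it does not apply to $A_N$. The general
inequalities of \citet{GLZ} and \citet{Bousquet} either lose a constant in
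the exponent or carry a Bernstein correction. Comparisons with a limiting
tail up to a constant factor are known for sums of random signs
\citep{Pinelis} and of random unit vectors \citep{NT}; the latter covers a
single component of $U_N^{[m]}$. To our knowledge,
\eqref{intro-cvm}--\eqref{intro-tail} are new, already for the classical
statistics.

\paragraph{Sources of the method.}
The link between the Anderson-Darling distance and logistic location
appears in minimum distance estimation \citep{Boos}. The particle system
of Section~\ref{sec:ad} is the one-dimensional self-gravitating gas solved
by \citet{Rybicki}. The logarithmic energy used in Section~\ref{sec:w} was
proposed as a test statistic by \citet{Pycke}. The correlation
inequalities are those of \citet{Ginibre}, and the integrations by parts in
Lemma~\ref{lm:tilt} are instances of the loop equations familiar from
random matrix theory.

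\section{The Anderson-Darling statistics}\label{sec:ad}

\subsection{The statistic as a likelihood ratio}

Let $L(y)=1/(1+e^{-y})$ and $w(y)=2\log(2\cosh\frac y2)$. Then
\[
L'=L(1-L)=e^{-w},\qquad w'=2L-1,\qquad w''=2e^{-w},\qquad
w(y)=\int|y-t|\dd L(t).
\]
Under the null hypothesis the variables $Y_i=L^{-1}(X_i)$ have density
$e^{-w}$. For $y\in\RR^N$, let $F_y$ be its empirical distribution
function, and let $y+u$ be its translate by $u\in\RR$. Write $\|\cdot\|$
for the norm of $L^2(\RR)$. The substitution $x=L(t)$ gives $A_N=A_N(Y)$,
where
\[
A_N(y)=N\|F_y-L\|^2 .
\]
Put
\[
r_k=\frac{k(N-k)}N,\qquad
G(y)=\frac1N\sum_{i<j}|y_i-y_j|=\sum_{1\le k<N}r_k\,(y_{(k+1)}-y_{(k)}),
\qquad z_N=\frac{N^Ne^{-N}}{(N-1)!}.
\]

We use an auxiliary random configuration $\by$ of $N$ ordered points, with
probability $\bP$ and expectation $\bE$. Its gaps are independent and
exponential with rates $r_1,\dots,r_{N-1}$, and it is translated so that
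$\sum_iw'(\by_i)=0$. In particular, $G(\by)$ is a sum of $N-1$ independent
standard exponential variables.

\begin{lm}\label{lm:lr}
For every $y\in\RR^N$,
\begin{equation}\label{identity}
A_N(y)=\sum_iw(y_i)-N-G(y).
\end{equation}
For every symmetric measurable $h\ge0$,
\begin{equation}\label{change}
\EE\,h(Y)=z_N\,\bE\int_\RR h(\by+u)\,e^{-A_N(\by+u)}\dd u .
\end{equation}
\end{lm}

\begin{proof}
If $\xi,\xi'\sim F$ and $\eta,\eta'\sim H$ are independent and integrable,
then
\[
\|F-H\|^2=\EE|\xi-\eta|-\tfrac12\EE|\xi-\xi'|-\tfrac12\EE|\eta-\eta'| .
\]
Take $F=F_y$ and $H=L$. The last term is $\int L(1-L)=1$, and
\eqref{identity} follows. The density of $Y$ is therefore
$e^{-A_N(y)}e^{-N-G(y)}$. Restrict to ordered $y$, and take the gaps and a
translation parameter as coordinates. The Jacobian is $1$ and
$N!\,e^{-N}\prod_kr_k^{-1}=z_N$, which gives \eqref{change}.
\end{proof}

Thus $A_N$ is the log-likelihood ratio of the translation invariant
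measure $e^{-N-G(y)}\dd y$ with respect to the null law. By
\eqref{identity}, the function $u\mapsto A_N(\by+u)$ is strictly convex
with its minimum at $0$. We write
\[
\hA=A_N(\by),\qquad
\Lambda(u)=A_N(\by+u)-\hA=\sum_i\bigl(w(\by_i+u)-w(\by_i)\bigr),\qquad
\mu=\frac1N\sum_iw(\by_i).
\]

\subsection{An inequality of Dvoretzky-Kiefer-Wolfowitz type}

\begin{thm}\label{thm:dkw}
For all $N\ge1$ and $x\ge0$, we have $\PP(A_N\ge x)\le2e^{-x}$.
\end{thm}

Since $A_1=-1-\log(X_1(1-X_1))\ge\log(4/e)$, the constant cannot be
smaller than $4/e$. The proof rests on three lemmas.

\begin{lm}\label{lm:convex}
Let $f:\RR\to\RR$ be convex, with $f(\pm\infty)=\infty$ and minimum $f_*$.
Let $\ell(t)$ be the length of $\{f\le t\}$. For every $x$,
\[
e^x\int_{\{f\ge x\}}e^{-f}\le\int_\RR e^{-(f-f_*)}
=\int_0^\infty e^{-t}\ell(f_*+t)\dd t .
\]
\end{lm}

\begin{proof}
This is clear for $x\le f_*$. For $x>f_*$, the left side equals
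$\int_0^\infty e^{-t}(\ell(x+t)-\ell(x))\dd t$. Since $\ell$ is nonnegative
and concave on $[f_*,\infty)$, we have $\ell(x+t)-\ell(x)\le\ell(f_*+t)$.
\end{proof}

\begin{lm}\label{lm:liouville}
For every configuration,
\[
z_N\int_\RR e^{-\Lambda(u)}\dd u\le 2^{-1/2}e^{1/(24N)}\,e^{\mu/2}.
\]
\end{lm}

\begin{proof}
Let $B(u)=N^{-1}\sum_iw(\by_i+u)$. From $w''=2e^{-w}$ and the inequality
between the arithmetic and geometric means,
\[
B''\ge2e^{-B},\qquad B(0)=\mu,\qquad B'(0)=0 .
\]
For $u>0$, multiply by $2B'$ and integrate to get
$B'^2\ge4(e^{-\mu}-e^{-B})$. If we write $B=\mu+2\log\cosh v$ with $v>0$,
this says that $v'\ge e^{-\mu/2}$. The case $u<0$ is symmetric, so
$\Lambda(u)\ge2N\log\cosh(e^{-\mu/2}u)$. Hence
\[
z_N\int e^{-\Lambda}\le z_Ne^{\mu/2}\int\frac{\dd v}{\cosh^{2N}v}
=e^{\mu/2}\,\frac{\sqrt\pi\,N^Ne^{-N}}{\Gamma(N+\frac12)} .
\]
Now use Stirling's bound
$\Gamma(N+\frac12)\ge\sqrt{2\pi}\,N^Ne^{-N-1/(24N)}$.
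\end{proof}

\begin{lm}\label{lm:moment}
For all $N\ge1$,
\[
e^{\mu/2}\le2e^{G(\by)/N},\qquad
\bE\,e^{\mu/2}\le e^{1+1/(4N)},\qquad
\bE\,\hA\le\tfrac32 .
\]
Moreover, $\bE\,e^{\mu/2}=2$ for $N=1$, and $\bE\,e^{\mu/2}<2.75$ for
$2\le N\le7$.
\end{lm}

This lemma is proved in Appendix~\ref{app}.

\begin{proof}[Proof of Theorem~\ref{thm:dkw}]
By \eqref{change} and Lemmas~\ref{lm:convex} and \ref{lm:liouville},
\[
e^x\,\PP(A_N\ge x)\le2^{-1/2}e^{1/(24N)}\,\bE\,e^{\mu/2}.
\]
For $N\ge8$ the right side is at most $2^{-1/2}e^{1+7/192}<1.994$. For
$2\le N\le7$ it is at most $2^{-1/2}e^{1/48}\cdot2.75<1.986$, and for
$N=1$ it is less than $1.48$.
\end{proof}

\subsection{Tail asymptotics uniform in the sample size}

The Kullback-Leibler information of a logistic shift by $u$ is
\[
D(u)=\int\bigl(w(y+u)-w(y)\bigr)\dd L(y)=u\coth\frac u2-2,
\qquad\text{with}\quad D'(u)=\frac{\sinh u-u}{\cosh u-1}.
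\]
Define the increasing function $J$ on $(0,\infty)$ by $J(D(u))=|D'(u)|$.
Then $J(a)\sim\sqrt{2a/3}$ as $a\to0$, and $J(\infty)=1$. The function
$\log J$ is Lipschitz in $\log a$, because its derivative $DD''/D'^2$ is
continuous, with limits $\frac12$ at $0$ and $0$ at $\infty$.

\begin{thm}\label{thm:tail}
Define $\varepsilon_N(x)$ by
\[
\PP(A_N\ge x)=\frac{2N^Ne^{-N}}{N!}\cdot\frac{e^{-x}}{J(x/N)}\,
\bigl(1+\varepsilon_N(x)\bigr).
\]
Then $|\varepsilon_N(x)|\le K(x\wedge N)^{-1/2}$ for all $N\ge1$ and
$x\ge1$. Moreover, $\sup_{N\ge1}|\varepsilon_N(x)|\to0$ as $x\to\infty$.
\end{thm}

\begin{proof}
By \eqref{change}, $e^x\,\PP(A_N\ge x)=z_N\bE\varphi$, where
\[
\varphi=e^{x-\hA}\int_{\{\Lambda\ge x-\hA\}}e^{-\Lambda(u)}\dd u .
\]
Put $t=x\wedge N$. The claimed main term of $z_N\bE\varphi$ is
$2z_N/(NJ(x/N))\asymp t^{-1/2}$.

Since $\int w'\dd F_\by=\int w'\dd L=0$, integration by parts gives
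\[
\frac{\Lambda'(u)}N-D'(u)
=-\int(F_\by-L)(y)\,\bigl(w''(y+u)-w''(y)\bigr)\dd y .
\]
We have $\|F_\by-L\|^2=\hA/N$, $\|w''(\cdot+u)-w''\|\le K(|u|\wedge1)$ and
$|D'(u)|\asymp|u|\wedge1$. So there is an absolute constant $K_0$ such
that, with $\delta=K_0(\hA/N)^{1/2}$,
\begin{equation}\label{close}
\Bigl|\frac{\Lambda'(u)}{ND'(u)}-1\Bigr|\le\delta
\quad\text{and hence}\quad
\Bigl|\frac{\Lambda(u)}{ND(u)}-1\Bigr|\le\delta\qquad(u\ne0).
\end{equation}
Fix $c\in(0,\frac12]$ with $K_0\sqrt c\le\frac12$, and let
$\mathcal G=\{\hA\le ct\}$.

On $\mathcal G$ we have $\delta\le\frac12$. By \eqref{close},
$1/|\Lambda'(u)|=(1+O(\delta))/(NJ(v/N))$ at both solutions $u$ of
$\Lambda(u)=v>0$. Also $x-\hA\ge x/2$, and for $v\ge x/2$ the properties of
$J$ give $J(x/N)/J(v/N)=1+O(|v-x|/x)$. Therefore, on $\mathcal G$,
\[
\varphi=\int_0^\infty
\frac{2(1+O(\delta))\,e^{-r}}{NJ\bigl((x-\hA+r)/N\bigr)}\dd r
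=\frac2{NJ(x/N)}\Bigl(1+O\Bigl(\delta+\frac{\hA+1}x\Bigr)\Bigr).
\]
Since $\bE\hA\le\frac32$, the relative error has mean $O(t^{-1/2})$, and
$\bP(\mathcal G^c)=O(1/t)$.

On $\mathcal G^c$ we use $z_N\varphi\le2e^{G(\by)/N}$, which follows from
Lemmas~\ref{lm:convex}--\ref{lm:moment}. For $N\ge2$, writing $G=G(\by)$,
\[
\bE\bigl[e^{G/N};\mathcal G^c\bigr]
\le e^2\,\bP(\mathcal G^c)+e^2\,\bE\,e^{(G-2N)/2}
\le e^2\,\bP(\mathcal G^c)+e^2(2/e)^N=O(1/t).
\]
The same bound holds for $N=1$, where $G=0$. This contribution is
$O(t^{-1/2})$ relative to the main term, which proves the first assertion.

For fixed $N$ we have $|\Lambda'(\pm\infty)|=N$, so $\varphi\to2/N$ as
$x\to\infty$. By dominated convergence, $\varepsilon_N(x)\to0$. Together
with the first assertion, this gives uniformity in $N$.
\end{proof}

In particular, $\PP(A_N\ge x)\sim2N^Ne^{-N-x}/N!$ for each fixed $N$, so the
exponent in Theorem~\ref{thm:dkw} is optimal at every sample size. To
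compare with the limit law, put
\[
\rho(a)=\frac{\sqrt{2a/3}}{J(a)},\qquad\text{so that}\quad
\rho(a)=1+\frac3{20}\,a+O(a^2)\quad(a\to0).
\]

\begin{co}\label{co:ratio}
For all $N\ge1$ and $x\ge0$,
\begin{equation}\label{order}
\PP(A_N\ge x)\asymp\frac{e^{-x}}{\sqrt{(1+x)\wedge N}}
\asymp\sqrt{1+x/N}\;\PP(A\ge x).
\end{equation}
Moreover,
\begin{equation}\label{ratio}
\lim_{N\to\infty}\ \sup_{x>0}\,
\Bigl|\frac{\PP(A_N\ge x)}{\rho(x/N)\,\PP(A\ge x)}-1\Bigr|=0 .
\end{equation}
For any sequence $x_N>0$, the ratio $\PP(A_N\ge x_N)/\PP(A\ge x_N)$ tends
to $1$ if and only if $x_N=o(N)$.
\end{co}

\begin{proof}
Letting $N\to\infty$ in Theorem~\ref{thm:tail} recovers
$\PP(A\ge x)=\sqrt{3/(\pi x)}\,e^{-x}(1+O(x^{-1/2}))$. The theorem gives
\eqref{order} for $x$ above an absolute constant, and monotonicity in $x$
gives the remaining range. For $x\ge x_0$ with $x_0$ large, the quotient
in \eqref{ratio} is $1+O(x_0^{-1/2}+N^{-1/2})$. For $x\le x_0$ it tends to
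$1$ uniformly, because $A$ has a continuous law. This proves
\eqref{ratio}. Finally,
\[
D''(u)=2\int L'(y+u)L'(y)\dd y<2\int L'^2=\tfrac13\qquad(u\ne0).
\]
So $D'^2<2D/3$, that is, $\rho(a)>1$ for $a>0$. Since also
$\rho(\infty)=\infty$, the last assertion follows.
\end{proof}

The leading correction factor $1+0.15\,x/N$ is small at the usual critical
values, in agreement with the simulations of \citet{Lewis}.

\subsection{Statistical power}

The log-likelihood ratio statistic for a shift of the $Y_i$, that is, for
a proportional odds alternative, is
\[
S_N=\sup_\theta\sum_i\bigl(w(Y_i)-w(Y_i-\theta)\bigr).
\]
By \eqref{identity}, $A_N=S_N+\min_uA_N(Y+u)$. Let $p_{\rm AD}$ and
$p_{\rm LR}$ be the exact $p$-values of $A_N$ and $S_N$.

\begin{co}
For every $N$ and every sample, $p_{\rm AD}\le Kp_{\rm LR}$.
\end{co}

\begin{proof}
By \eqref{change},
\[
e^x\,\PP(S_N\ge x)
=z_N\,\bE\Bigl[e^{-\hA}\,e^x\int_{\{\Lambda\ge x\}}e^{-\Lambda}\Bigr].
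\]
The estimates in the proof of Theorem~\ref{thm:tail} apply with $x$ in
place of $x-\hA$. They give
$\PP(S_N\ge x)/\PP(A_N\ge x)=\bE\,e^{-\hA}+o(1)$ as $x\to\infty$, uniformly
in $N$. By Jensen's inequality, $\bE\,e^{-\hA}\ge e^{-3/2}$. Using
\eqref{order} and monotonicity for bounded $x$, we obtain
$\PP(A_N\ge x)\le K\,\PP(S_N\ge x)$ for all $N$ and $x$. Since
$A_N\ge S_N$, the result follows.
\end{proof}

Thus the Anderson-Darling test at level $K\alpha$ rejects whenever the
parametric test at level $\alpha$ does. This is a finite-sample form of
Bahadur optimality, valid at every logistic shift.

\subsection{Two-sample test statistic}

Consider two independent samples of sizes $N_1$ and $N_2$ from one
continuous distribution. Put $N=N_1+N_2$ and $\nu=N_1N_2/N\ge\frac12$. Let
$\Delta_k$ be the difference of the two empirical distribution functions at
the $k$th pooled order statistic. The statistic of \citet{Pettitt} is
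\[
A_{N_1,N_2}=\nu\sum_{1\le k<N}\frac{\Delta_k^2}{r_k}.
\]

\begin{thm}\label{thm:two}
For all $N_1,N_2\ge1$ and $x\ge0$,
\[
\PP(A_{N_1,N_2}\ge x)\le11.1\sqrt{1+\frac8{3\nu}}\;e^{-x}\le28\,e^{-x}.
\]
\end{thm}

The order $e^{-x}$ cannot be improved, since $A_{1,N_2}$ tends in
distribution to $A_1$ as $N_2\to\infty$.

\begin{proof}
For $y=(y',y'')\in\RR^{N_1}\times\RR^{N_2}$, let
$T(y)=\nu\|F_{y'}-F_{y''}\|^2$. The analysis of variance identity and
\eqref{identity} give
\begin{equation}\label{anova}
T(y)=A_{N_1}(y')+A_{N_2}(y'')-A_N(y)=G(y)-G(y')-G(y'').
\end{equation}

Evaluate $T$ at the $N$-point configuration $\by$, taken in a uniformly
random order. Given the order, $T$ is a nonnegative combination of
independent exponential variables, with mean $\nu\sum_k\Delta_k^2/r_k$.
This conditional mean has the law of $A_{N_1,N_2}$. A real random variable
with a log-concave density exceeds its mean with probability at least
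$1/e$ (Gr\"unbaum's inequality; see \citealp[Lemma 5.4]{LV}). Hence
\[
\PP(A_{N_1,N_2}\ge x)\le e\,\bP(T\ge x).
\]

Modulo translations, the randomly ordered configuration has density
$z_N^{-1}e^{-N-G(y)}$. By \eqref{anova}, this equals
$z_N^{-1}e^{-T(y)}e^{-N_1-G(y')}e^{-N_2-G(y'')}$. Let $\by'$ and $\by''$ be
independent auxiliary configurations of sizes $N_1$ and $N_2$, and put
$f(u)=T(\by'+u,\by'')$. Then
\[
\bP(T\ge x)=\frac{z_{N_1}z_{N_2}}{z_N}\,\bE\int_{\{f\ge x\}}e^{-f(u)}\dd u .
\]
We have $z_{N_1}z_{N_2}/z_N\le\sqrt{\nu/(2\pi)}$, because the remainder in
Stirling's formula is positive and decreasing. By \eqref{anova}, $f$ is
convex and tends to infinity at both ends. Also
$f_*\le f(0)\le A_{N_1}(\by')+A_{N_2}(\by'')$, so $\bE f_*\le3$ by
Lemma~\ref{lm:moment}.

It remains to bound the length $\ell$ of $\{f\le t\}$ for $t>f_*$. Write
$F=F_{\by'}$ and
\[
\gamma=\int F(1-F)=\frac{G(\by')}{N_1},\qquad
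d(v)=\|F(\cdot+v)-F\|^2
=\frac1{N_1^2}\sum_{i,j}\bigl(|v|-|\by'_i-\by'_j|\bigr)_+ .
\]
The triangle inequality, applied at the two ends of $\{f\le t\}$, gives
$d(\ell)\le4t/\nu$. Let $V,V'$ be independent and uniform on $[0,\ell]$,
and let $H=\EE_VF(\cdot-V)$. Then $\int H'^2=d(\ell)/\ell^2$. Since $d$ is
convex with $d(0)=0$, and $\EE|V-V'|=\ell/3$,
\[
\int H(1-H)=\gamma+\tfrac12\,\EE\,d(V-V')\le\gamma+\frac{d(\ell)}6 .
\]
Applying the Cauchy-Schwarz inequality to $\int H'\sqrt{H(1-H)}=\pi/8$, we
obtain
\[
\ell\le\frac8\pi\sqrt{\frac{4t}\nu\Bigl(\gamma+\frac{2t}{3\nu}\Bigr)} .
\]
In Lemma~\ref{lm:convex}, this length is averaged over $t$ equal to $f_*$
plus a standard exponential variable. This $t$ has mean at most $4$, and
$\bE\gamma<1$. A second use of the Cauchy-Schwarz inequality gives
\[
e^x\,\PP(A_{N_1,N_2}\ge x)\le
e\sqrt{\frac\nu{2\pi}}\cdot\frac8\pi
\sqrt{\frac{16}\nu\Bigl(1+\frac8{3\nu}\Bigr)},
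\]
and $32e/(\pi\sqrt{2\pi})<11.1$.
\end{proof}

\begin{rem}
No bound with the limiting exponent holds for $A_N^{[m]}$ when $m$ is even.
In that case $\int_0^1P_m^3>0$, by Adams' formula for products of Legendre
polynomials. So the Cram\'er rate function of $P_m(X_1)$ satisfies
$I(t)<t^2/2$ for small $t>0$. At $x=Nt^2/(2m)!$, the first component alone
gives $\PP(A_N^{[m]}\ge x)\ge e^{-NI(t)+o(N)}$. On the other hand,
$\PP(A^{[m]}\ge x)\le e^{-Nt^2/2+o(N)}$, because the MGF of $A^{[m]}$ is
finite below $(2m)!/2$. The ratio of the two tails grows exponentially
in $N$.
\end{rem}

\section{The generalized Watson statistics}\label{sec:w}

\subsection{Components and a comparison lemma}

The notation and lemmas of this subsection serve both remaining classes.
Let $\theta_1,\dots,\theta_N$ be independent and uniform on the circle.
Put $p_k=\sum_je^{ik\theta_j}=c_k+id_k$, with $c_k,d_k$ real. We distinguish
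the two classes by a parameter $\beta$:
\[
Z_k=\frac{|p_k|^2}N\quad(\beta=2),\qquad
Z_k=\frac{c_k^2}N\quad(\beta=1),\qquad
T_N=\sum_{k\ge1}\frac{Z_k}{k^{2m}} .
\]
Then $T_N$ has the law of $\frac12(2\pi)^{2m}U_N^{[m]}$ for $\beta=2$, and
of $\frac12\pi^{2m}\omega_N^{[m]}$ for $\beta=1$. Its limit is
$T=\sum_kV_k/k^{2m}$, where the $V_k$ are independent gamma variables of
shape $\beta/2$ and scale $1$. All the $Z_k$ have the same law, with mean
$\beta/2$. For $0\le a<1$, put
\[
\psi_N(a)=\log\EE\,e^{a(Z_1-\beta/2)},\qquad
\psi(a)=-\frac\beta2\bigl(\log(1-a)+a\bigr),\qquad
\kappa=\frac{\EE V_1^2}4=\frac{\beta(\beta+2)}{16}.
\]

\begin{lm}\label{lm:single}
For $0\le a<1$,
\[
\psi(a)-\frac\kappa N\Bigl(\frac a{1-a}\Bigr)^2\le\psi_N(a)\le\psi(a).
\]
\end{lm}

\begin{proof}
Writing $e^{aZ_1}$ as a Gaussian integral over $\RR^\beta$ gives
$\EE\,e^{aZ_1}=\EE\,I_0(2\sqrt{aV_1/N})^N$, where $I_0$ is the modified
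Bessel function. We have
$I_0(2\sqrt t)=1+t+t^2/4+\cdots=\prod_j(1+q_jt)$ with $q_j>0$. Thus
$\sum q_j=1$ and $\sum q_j^2=\frac12$, so
\begin{equation}\label{bessel}
t-t^2/4\le\log I_0(2\sqrt t)\le t\qquad(t\ge0).
\end{equation}
The upper bound follows. For the lower bound,
\[
\EE\,e^{aZ_1}\ge\EE\exp\Bigl(aV_1-\frac{a^2V_1^2}{4N}\Bigr)
=(1-a)^{-\beta/2}\,\EE\exp\Bigl(-\frac{a^2V_1^2}{4N(1-a)^2}\Bigr),
\]
and we apply Jensen's inequality.
\end{proof}

\paragraph{Ginibre's inequalities.}
Let $\mathcal C$ be the cone of finite nonnegative combinations of the
functions $\cos(n\cdot\theta)$, $n\in\mathbb Z^N$. \citet{Ginibre} proved
the following. If $f,g,h\in\mathcal C$, then under the probability measure
proportional to $e^{h(\theta)}\dd\theta$, the mean of $f$ and the
covariance of $f$ and $g$ are nonnegative. For both values of $\beta$, we
have $Z_k-\beta/2\in\mathcal C$.

The components are thus positively dependent, so the upper bound for a
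single component does not tensorize. We use the dependence instead to pass
to the larger weights $1/k$, for which the MGF is known exactly. Let
\[
\mathcal H=\sum_{k\ge1}\frac{Z_k-\beta/2}k,
\]
where the series converges in $L^2$.

\begin{lm}\label{lm:compare}
Suppose that
\begin{equation}\label{loggas}
\log\EE\,e^{s\mathcal H}\le\sum_{k\ge1}\psi(s/k)-\frac{\kappa\,\zeta(2)s^2}N
\qquad(0\le s<1).
\end{equation}
If $0\le ka_k\le a_1<1$ for all $k$, then
\begin{equation}\label{general}
\EE\exp\Bigl(\sum_{k\ge1}a_kZ_k\Bigr)\le\prod_{k\ge1}(1-a_k)^{-\beta/2}.
\end{equation}
\end{lm}

\begin{proof}
Fix $n$, and let $\Phi(a)=\log\EE\exp\sum_{k\le n}a_k(Z_k-\beta/2)$ on
$[0,\infty)^n$. By Ginibre's inequalities, $\partial_k\partial_l\Phi\ge0$.
Hence $\partial_k\Phi(a)\ge\psi_N'(a_k)$, where $\psi_N$ is defined by the
same formula for all $a\ge0$. So $\Phi(a)-\sum_{k\le n}\psi_N(a_k)$ is
nondecreasing in each coordinate.

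Put $s=a_1$ and $b_k=s/k\ge a_k$. Under the measure tilted by
$\exp\sum_{k\le n}b_kZ_k$, the remainder $\sum_{k>n}b_k(Z_k-\beta/2)$ has
nonnegative mean. Jensen's inequality therefore gives
$\Phi(b)\le\log\EE\,e^{s\mathcal H}$. Since $a_1=b_1$, \eqref{loggas} and
Lemma~\ref{lm:single} yield
\begin{align*}
\Phi(a)&\le\log\EE\,e^{s\mathcal H}
 +\sum_{2\le k\le n}\bigl(\psi_N(a_k)-\psi_N(s/k)\bigr)\\
&\le\sum_{k\le n}\psi(a_k)+\sum_{k>n}\psi(s/k)
 +\frac{\kappa s^2}N\Bigl(\sum_{k\ge2}\frac1{(k-s)^2}-\zeta(2)\Bigr).
\end{align*}
The last bracket is negative for all $s\in[0,1)$; it vanishes exactly at
the critical value $s=1$. Add $\frac\beta2\sum_{k\le n}a_k$ to both sides
and let $n\to\infty$, using monotone convergence.
\end{proof}

\subsection{Moment generating function}

\begin{thm}\label{thm:mgf-w}
For $\beta=2$, \eqref{general} holds for all $N\ge1$ whenever
$0\le ka_k\le a_1<1$ for all $k$. In particular, for all $m,N\ge1$ and
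$0\le s<\frac12(2\pi)^{2m}$,
\[
\EE\,e^{sU_N^{[m]}}\le\EE\,e^{sU^{[m]}}
=\prod_{k\ge1}\Bigl(1-\frac{2s}{(2\pi k)^{2m}}\Bigr)^{-1}.
\]
\end{thm}

\begin{proof}
The Fourier series $\sum_kk^{-1}\cos k\theta=-\log|1-e^{i\theta}|$ gives
\[
\mathcal H=-\frac2N\sum_{j<l}\log|e^{i\theta_j}-e^{i\theta_l}| .
\]
Dyson's integral \citep[see][]{FW} states that
\[
\EE\prod_{j<l}|e^{i\theta_j}-e^{i\theta_l}|^{2\gamma}
=\frac{\Gamma(1+N\gamma)}{\Gamma(1+\gamma)^N}\qquad(\gamma>-1/N).
\]
Take $\gamma=-s/N$ and use
\begin{equation}\label{loggamma}
\log\Gamma(1-u)=\gamma_Eu+\sum_{n\ge2}\frac{\zeta(n)}n\,u^n\qquad(|u|<1),
\end{equation}
where $\gamma_E$ is Euler's constant. We obtain
\[
\log\EE\,e^{s\mathcal H}=\sum_{n\ge2}\frac{\zeta(n)}n\,s^n(1-N^{1-n})
\le\sum_{k\ge1}\psi(s/k)-\frac{\zeta(2)s^2}{2N}.
\]
This is \eqref{loggas}, since $\kappa=\frac12$. For the second assertion,
take $a_k=2s/(2\pi k)^{2m}$.
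\end{proof}

By Fatou's lemma, the bound is attained in the limit $N\to\infty$. It also
gives an explicit tail bound. Since $\prod_{k\ge2}(1-k^{-2})=\frac12$, we
have $\EE\,e^{aT_N}\le2/(1-a)$, and so $\PP(T_N\ge x)\le2x\,e^{1-x}$ for
$x\ge1$. We next remove the factor $x$.

\subsection{Tail probabilities}

\begin{thm}\label{thm:tail-w}
For all $m,N\ge1$ and $x\ge0$, we have
$\PP(U_N^{[m]}\ge x)\le K\,\PP(U^{[m]}\ge x)$.
\end{thm}

Let $R=N^{-1}\sum_{k\ge2}|p_k|^2/k^2$. For both values of $\beta$ and all
$m$, we have $T_N\le Z_1+R$. The next two lemmas control the first
component jointly with $R$.

\begin{lm}\label{lm:tilt}
For all $N\ge1$ and $t\ge0$, we have
$\EE\,e^{tc_1+\frac32R}\le Ke^{Nt^2/4}$.
\end{lm}

\begin{proof}
If $Nt^2\le12$, then $tc_1\le\frac34|p_1|^2/N+4$. The bound then follows
from Theorem~\ref{thm:mgf-w} with $a_1=\frac34$ and $a_k=\frac32k^{-2}$ for
$k\ge2$.

For larger $t$, it suffices by monotone convergence to treat truncations
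of $R$, with a constant independent of the truncation. So let
$a_k=\frac32k^{-2}$ for $2\le k\le n$ and $a_k=0$ for $k>n$, and put
\[
h=tc_1+\frac1N\sum_{k\ge2}a_k|p_k|^2\in\mathcal C,\qquad M(t)=\EE\,e^h .
\]
Write $\langle\cdot\rangle$ for the mean under the measure proportional to
$e^h\dd\theta$. Set $v(t)=\langle c_2\rangle/N$ and
$u_k=\langle\operatorname{Re}\bar p_kp_{k+1}\rangle$. By Ginibre's
inequalities, $0\le v\le1$ and $u_k\ge0$.

The vector field $\sum_j\sin\theta_j\,\partial_j$ has divergence $c_1$. It
maps $p_k$ to $\frac k2(p_{k+1}-p_{k-1})$, where $p_0=N$. Integration by
parts therefore gives
\[
\langle c_1\rangle=\frac{Nt}2(1-v)+\frac1N\sum_{k\ge2}ka_k(u_{k-1}-u_k)
\le\frac{Nt}2(1-v)+\frac{3u_1}{4N}.
\]
The inequality follows by summation by parts, since $ka_k$ is
nonincreasing and $2a_2=\frac34$.

Now $u_1=\langle c_1c_2\rangle+\langle d_1d_2\rangle$. Differentiating $v$
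gives $\langle c_1c_2\rangle=Nv\langle c_1\rangle+Nv'$. Integrating $d_2$
by parts along the rotation $\sum_j\partial_j$ gives
$t\langle d_1d_2\rangle=2Nv$. Substituting, we find
\[
\Bigl(\langle c_1\rangle-\frac{Nt}2\Bigr)\Bigl(1-\frac34v\Bigr)
\le\frac34v'+v\Bigl(\frac3{2t}-\frac{Nt}8\Bigr).
\]
The last term is nonpositive when $Nt^2\ge12$. Since
$\langle c_1\rangle=M'/M$, the function
$M(t)e^{-Nt^2/4}(1-\frac34v(t))$ is nonincreasing in that range. As
$\frac14\le1-\frac34v\le1$, the bound at $Nt^2=12$ extends to all larger
$t$, with the loss of a factor $4$.
\end{proof}

\begin{lm}\label{lm:weighted}
For both values of $\beta$, all $N\ge1$ and all $x\ge0$,
\[
\EE\bigl[e^{\frac98R};Z_1\ge x\bigr]\le Kg(x),\qquad\text{where}\quad
g(x)=(1+x)^{\beta/2-1}e^{-x}.
\]
\end{lm}

\begin{proof}
First let $\beta=1$. The event is empty if $x>N$, and bounded $x$ is
covered by Lemma~\ref{lm:tilt} with $t=0$. So we may assume $4\le x\le N$.
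Put $t=2\sqrt{x/N}\le2$. By the symmetry $\theta\mapsto\theta+\pi$, it
suffices to treat the event $\{c_1\ge Nt/2\}$.

Let $n=\lceil3N/4\rceil$, so that $N-n\ge N/7$. Let $c'$ and $R'$ be $c_1$
and $R$ for the sample formed by the first $n$ points, and let
$c''=c_1-c'$. Each $p_k$ is $N/n$ times the average of the corresponding
sums over all subsamples of size $n$. By convexity, $R$ is at most
$N/n\le\frac43$ times the average of its values on these subsamples.
Jensen's inequality and exchangeability now give
\begin{equation}\label{split}
\EE\bigl[e^{\frac98R};c_1\ge Nt/2\bigr]
\le\EE\bigl[e^{\frac32R'};c''\ge Nt/2-c'\bigr].
\end{equation}

Tilt the law of $c''$ by $e^{tc''}$. Its summands remain independent and
bounded, with variance bounded below because $t\le2$. By the Berry-Esseen
theorem, every interval of length $1/t$ then has probability at most
$K(1/t+1)/\sqrt N\le K/\sqrt x$. Summing over consecutive such intervals
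and using \eqref{bessel}, we get
\[
\PP(c''\ge b)\le\frac K{\sqrt x}\,e^{-tb+(N-n)t^2/4}\qquad(b\in\RR).
\]
Since $c''$ is independent of $(c',R')$, Lemma~\ref{lm:tilt} for $n$ points
shows that \eqref{split} is at most
\[
\frac K{\sqrt x}\,e^{-Nt^2/2+(N-n)t^2/4}\,\EE\,e^{tc'+\frac32R'}
\le\frac K{\sqrt x}\,e^{-Nt^2/4}=\frac K{\sqrt x}\,e^{-x}.
\]

Now let $\beta=2$; we may assume $x\ge2$. By rotation invariance,
$\arg p_1$ is uniform and independent of $(|p_1|,R)$. If $|p_1|^2/N\ge x$
and $|\arg p_1|\le x^{-1/2}$, then $c_1^2/N\ge x-1$. The condition on the
argument has probability $1/(\pi\sqrt x)$, so the claim follows from the
case $\beta=1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tail-w}]
For $r\ge0$ we have $g((x-r)_+)\le e^r\sqrt{1+r}\,g(x)$. By
Lemma~\ref{lm:weighted},
\begin{equation}\label{slices}
\PP(T_N\ge x)\le\sum_{j\ge0}\PP(Z_1\ge x-j-1,\ R\ge j)
\le Kg(x)\sum_{j\ge0}e^{-j/8}\sqrt{j+2}\le Kg(x).
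\end{equation}
On the other hand, $\PP(T\ge x)\ge\PP(V_1\ge x)\asymp g(x)$.
\end{proof}

\section{The generalized Cram\'er-von Mises statistics}\label{sec:cvm}

\subsection{Moment generating function}

\begin{thm}\label{thm:mgf-cvm}
For $\beta=1$, \eqref{general} holds for all $N\ge1$ whenever
$0\le ka_k\le a_1<1$ for all $k$. In particular, for all $m,N\ge1$ and
$0\le s<\frac12\pi^{2m}$,
\[
\EE\,e^{s\omega_N^{[m]}}\le\EE\,e^{s\omega^{[m]}}
=\prod_{k\ge1}\Bigl(1-\frac{2s}{(\pi k)^{2m}}\Bigr)^{-1/2}.
\]
\end{thm}

\begin{proof}
We verify \eqref{loggas} with $\kappa=\frac3{16}$. Summing the Fourier
series gives
\[
\mathcal H=-\frac1N\sum_{j<l}\log|2\cos\theta_j-2\cos\theta_l|
-\frac1{2N}\sum_j\log|2\sin\theta_j| .
\]
The variables $t_j=\sin^2(\theta_j/2)$ have density
$1/(\pi\sqrt{t(1-t)})$. With $\gamma=-s/(2N)$ and $\alpha=(1+\gamma)/2$,
\[
\EE\,e^{s\mathcal H}=\frac{4^{\gamma N^2}}{\pi^N}
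\int_{[0,1]^N}\prod_j\bigl(t_j(1-t_j)\bigr)^{\alpha-1}
\prod_{j<l}|t_j-t_l|^{2\gamma}\dd t .
\]
By Selberg's formula \citep[see][]{FW}, the integral equals
\[
\prod_{0\le j<N}\frac{\Gamma(\alpha+j\gamma)^2\,\Gamma(1+(j+1)\gamma)}
{\Gamma(2\alpha+(N+j-1)\gamma)\,\Gamma(1+\gamma)},
\]
provided that $\alpha>0$, $\gamma>-1/N$ and $\alpha+(N-1)\gamma>0$. These
conditions hold for $0\le s<1$. The duplication formula
$\Gamma(\frac12+z)=\sqrt\pi\,4^{-z}\Gamma(1+2z)/\Gamma(1+z)$ cancels the
prefactor and leaves
\[
\EE\,e^{s\mathcal H}=\prod_{0\le j<N}
\frac{\Gamma(1+(2j+1)\gamma)^2\,\Gamma(1+(j+1)\gamma)}
{\Gamma(1+(j+\frac12)\gamma)^2\,\Gamma(1+(N+j)\gamma)\,\Gamma(1+\gamma)} .
\]
Expand by \eqref{loggamma}. The linear terms cancel, and
\[
\log\EE\,e^{s\mathcal H}
=\sum_{n\ge2}\frac{\zeta(n)}n\Bigl(\frac s{2N}\Bigr)^n\sigma_n(N),
\]
where
\[
\sigma_n(N)=\sum_{0\le j<N}
\Bigl(2(1-2^{-n})(2j+1)^n+(j+1)^n-(N+j)^n-1\Bigr).
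\]
Put $e_n(N)=\frac12(2N)^n-\sigma_n(N)$, so that $e_n(0)=0$. Direct
subtraction gives
\[
e_n(N)-e_n(N-1)
=1+\bigl(\tfrac12-2^{-n}\bigr)\bigl((2N)^n-2(2N-1)^n+(2N-2)^n\bigr).
\]
By convexity, $e_n(N)>0$ for all $n\ge2$, and $e_2(N)=3N/2$. Since
$\sum_k\psi(s/k)=\frac12\sum_{n\ge2}\zeta(n)s^n/n$, we conclude that
\[
\log\EE\,e^{s\mathcal H}\le\sum_{k\ge1}\psi(s/k)-\frac{3\zeta(2)s^2}{16N}.
\]
Lemma~\ref{lm:compare} now applies. For the second assertion, take
$a_k=2s/(\pi k)^{2m}$.
\end{proof}

As before, the bound is attained as $N\to\infty$. It gives
$\EE\,e^{aT_N}\le\sqrt{2/(1-a)}$, and hence the explicit inequality
\[
\PP\bigl(\tfrac12\pi^{2m}\omega_N^{[m]}\ge x\bigr)\le2\sqrt{ex}\;e^{-x}
\qquad(x\ge\tfrac12).
\]

\subsection{Tail probabilities}

\begin{thm}
For all $m,N\ge1$ and $x\ge0$, we have
$\PP(\omega_N^{[m]}\ge x)\le K\,\PP(\omega^{[m]}\ge x)$.
\end{thm}

\begin{proof}
Lemma~\ref{lm:weighted} covers $\beta=1$, so \eqref{slices} holds with
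$g(x)=(1+x)^{-1/2}e^{-x}$. This is the order of $\PP(V_1\ge x)$, which is
at most $\PP(T\ge x)$.
\end{proof}

\appendix
\section{Proof of Lemma~\ref{lm:moment}: moments of the auxiliary
configuration}\label{app}

For $N=1$ we have $\mu=\log4$ and $\hA=\log(4/e)$, and all the assertions
are immediate. Let $N\ge2$. Denote the gaps of $\by$ by $g_k$, and the
distance from $\by_i$ to the median by $\delta_i$. For even $N$, the median
is the midpoint of the central gap. Since $\mu$ is a minimum over
translations,
\[
e^{\mu/2}\le\exp\Bigl(\frac1{2N}\sum_i\delta_i\Bigr)
\prod_i(1+e^{-\delta_i})^{1/N},\qquad
\sum_i\delta_i=\sum_k\bigl(k\wedge(N-k)\bigr)g_k\le2G(\by).
\]
This proves the first assertion.

Tilt by the exponential factor. The gaps remain independent and
exponential, with rates
\[
\tilde r_k=\tilde r_{N-k}=\frac{k(N-k-\frac12)}N\qquad(1\le k\le N/2).
\]
Let $t_i=t_{N+1-i}$ be the tilted mean of $e^{-\delta_i}$. By H\"older's
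inequality,
\begin{equation}\label{bN}
\bE\,e^{\mu/2}\le b_N:=\prod_{1\le k<N}\frac{r_k}{\tilde r_k}\cdot
\prod_{1\le i\le N}(1+t_i)^{1/N}.
\end{equation}
With $l=\lceil N/2\rceil$, we have $t_l=1$ for odd $N$ and
$t_l=(N-1)/(N+1)$ for even $N$. For $k<l$, we have
$t_k=t_{k+1}\tilde r_k/(1+\tilde r_k)$.

\paragraph{The first product.}
For $k\le N/2$ and $j=N-k$, we have $r_k/\tilde r_k=j/(j-\frac12)$, whose
square is at most $(j+\frac14)/(j-\frac34)$. Pair $k$ with $N-k$ and
telescope, keeping the central factor $N/(N-1)$ when $N$ is even. The first
product in \eqref{bN} is then at most $2(1-\eta_N)$, where
\[
\eta_N=\frac1{4N-2}\quad(N\text{ odd}),\qquad
\eta_N=\frac{N-2}{4N^2-2N-2}\quad(N\text{ even}).
\]

\paragraph{The second product.}
Put $\alpha_k=(k+\frac12)/(N-k+\frac12)$. For $k\le N/2$, we have
$\tilde r_k\le(k+\frac12)(N-k-\frac12)/(N+1)$, and hence
$\tilde r_k/(1+\tilde r_k)\le\alpha_k/\alpha_{k+1}$. For both parities, it
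follows that $t_i\le N\alpha_i/(N+2)$ for $i\le l$. In terms of
$q_i=(i-\frac12)/N$, this gives, for all $i$,
\[
1+t_i\le\frac1{q_i\vee(1-q_i)}\Bigl(1+\frac{|1-2q_i|}{N+2}\Bigr).
\]
The function $|1-2q|-\log(q\vee(1-q))$ is convex on $[0,1]$. Its average
over the midpoints $q_i$ is therefore at most its integral,
$\frac32-\log2$. The average of $|1-2q_i|$ is $\frac12$ for even $N$, and
$\frac12-\frac1{2N^2}$ for odd $N$. Combining the two products,
\[
\log b_N\le1+\frac1{2(N+2)}+\frac{\mathbf 1_{\{N\text{ odd}\}}}{2N^2}-\eta_N
\le1+\frac1{4N}.
\]
For odd $N$, the last step uses
$\frac1{2(N+2)}+\frac1{2N^2}\le\frac1{2N}$ and $\eta_N\ge\frac1{4N}$. For
even $N$, it uses
$\frac1{2(N+2)}-\frac1{4N}=\frac{N-2}{4N(N+2)}\le\eta_N$. This proves the
second assertion.

By Jensen's inequality, $\bE\mu\le2+\frac1{2N}$. So \eqref{identity} gives
$\bE\hA=N\bE\mu-N-(N-1)\le\frac32$.

\paragraph{Small sample sizes.}
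For $2\le N\le7$, the quantities in \eqref{bN} are as follows.
\begin{center}
\renewcommand{\arraystretch}{1.45}
\begin{tabular}{cccc}
$N$ & $\prod_kr_k/\tilde r_k$ & $t_1,\dots,t_l$ & $b_N$, rounded up\\ \hline
2 & $2$ & $\frac13$ & $2.667$\\
3 & $\frac{16}9$ & $\frac13,\ 1$ & $2.714$\\
4 & $\frac{48}{25}$ & $\frac3{13},\ \frac35$ & $2.695$\\
5 & $(\frac{48}{35})^2$ & $\frac7{34},\ \frac12,\ 1$ & $2.739$\\
6 & $\frac65(\frac{80}{63})^2$ & $\frac{15}{91},\ \frac5{13},\ \frac57$
  & $2.716$\\
7 & $(\frac{320}{231})^2$ & $\frac{297}{2000},\ \frac{27}{80},\ \frac35,\ 1$
  & $2.740$
\end{tabular}
\end{center}
All these values are less than $2.75$, which completes the proof. \qed

\end{document}
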